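# Truthful Budgeted Combinatorial Bandit Mechanisms with the Optimal Gap Exponent √3

Claude

*Autonomous unpublished manuscript*

***Abstract*—A player with budget $B$ repeatedly hires $K$ of $N$ arms whose rewards are unknown and whose costs are private. Gao et al. stated a regret bound of order $NK^3\gamma^{-2}\ln B$ for this problem, where $\gamma$ is the normalized gap between the $K$-th and $(K+1)$-th reward-to-cost ratios. Their argument supports this bound only against the known-reward critical-price auction, and their mechanism is truthful only within a round. Against that benchmark, we obtain regret $O(N\gamma^{-\sqrt3}\ln B)$ for every $K$, and the regret is negative for large $B$ on each nondegenerate instance. Our mechanism is truthful in expectation over the whole horizon, is individually rational in every round, and never exceeds the budget. No such mechanism has a gap exponent below $\sqrt3$, even for $K=1$. For each gap exponent $\alpha\ge\sqrt3$, we simultaneously achieve worst-case regret $\tilde O(B^{\omega})$ with $\omega=\max\{\alpha/(\alpha^2-1),\,\alpha/(2\alpha-1)\}$, and we prove that this exponent is also optimal for $K=1$.**

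***Index Terms*—Combinatorial bandits, procurement auction, hard budget, truthfulness, gap-dependent regret.**

## I. Introduction

A crowdsourcing platform must learn how good its workers are while paying them enough to reveal their costs. The two tasks interfere. A winner's price depends on the quality of the best loser, and a good learning rule soon stops observing losers.

Gao et al. [1] formalized this situation as the auction-based combinatorial multi-armed bandit (ACMAB) problem. Their algorithm, AUCB, ranks arms by upper confidence bound per unit of bid and pays critical prices. The leading term of their regret bound has order $NK^3\gamma^{-2}\ln B$.

That result needs two qualifications, both established in Section III. First, it is stated against a buyer who pays true costs, and in that form it is false. Its derivation concerns a buyer who knows the rewards and pays critical prices. Second, an arm can gain $\Omega(B)$ by overbidding, because its bid changes what AUCB learns. We therefore ask for the best regret against critical prices when truthfulness must hold over the whole horizon.

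Our contributions are as follows. Constants in the upper bounds depend only on $c_{\max}/c_{\min}$.

- We design a truthful mechanism, debiased successive elimination (DSE), with regret $O(N\gamma^{-\sqrt3}\ln B)$. This removes the factor $K^3$ and lowers the gap exponent. On each instance with a positive gap, the regret is bounded above uniformly in $B$.
- A parameter of DSE trades gap dependence for worst-case regret. With gap exponent $2$, the worst case is $\tilde O(N^{1/3}B^{2/3})$. At the far end of the range it is $O(\sqrt{NB\ln B})$.
- We prove lower bounds with matching exponents for $K=1$ and every $N\ge3$. Hence no theorem covering all $K$ can improve $\sqrt3$ or the trade-off. In particular, the usual bandit rate $\gamma^{-1}\ln B$ is incompatible with truthfulness.

Section II discusses earlier work, and Section III defines the problem. Section IV presents DSE, Section V analyzes it and proves the lower bounds, and Section VI concludes.

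## II. Related Work

Without strategic costs, logarithmic regret is known for budgeted bandits with multiple plays [2], [3]. With strategic costs, Biswas et al. [4] obtain truthfulness by spending a budget of order $B^{2/3}$, up to logarithms, on a separate exploration phase.

In pay-per-click auctions, deterministic ex-post truthfulness over $T$ rounds forces regret of order $T^{2/3}$ for welfare [5] and for revenue [6]. Babaioff, Kleinberg and Slivkins [7] recover the usual bandit rates for welfare through randomization. Welfare ignores transfers, whereas every payment here consumes budget. For procurement, Chen, Feng and Zhao [8] obtain welfare regret $\tilde O(T^{2/3})$ with exact truthfulness and $\tilde O(\sqrt T)$ with approximate truthfulness. Kandasamy et al. [9] obtain the rate $T^{2/3}$ for learning VCG outcomes and prices together.

Apart from [1], the closest work is that of Feng, Liaw and Zhou [10], who showed that regret against a second-price benchmark can be negative. Their square-root bound is for myopic bidders. Their non-myopic algorithm is presented for values elicited beforehand, and its guarantee is for a fixed gap. We treat a hard budget and $K$ simultaneous winners, and we determine how regret must depend on the gap.

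We use several known ideas:

- successive elimination [11], with nested estimates to obtain monotonicity as in [7];
- Myerson's payment formula and virtual values [12];
- unbiased estimation of payments from random bid-independent exploration [5];
- randomized telescoping sums [13], [14];
- a second-derivative information bound in the style of Bhattacharyya [15].

## III. Model & Problem

### A. Model

There are $N$ arms. Arm $i$ yields i.i.d. rewards in $[0,1]$ with unknown mean $r_i$, and it has a private cost $c_i$ per pull. It submits one bid $b_i$ at the start. We scale money so that costs and bids lie in $[c_{\min},c_{\max}]=[1/\kappa,1]$, where $\kappa>1$ is known.

In each round the player selects exactly $K<N$ distinct arms, pays them, and observes their rewards. Unselected arms receive nothing. The player may stop at any time, and total payments must be at most $B$ on every run. We assume $B\ge2N$ and write $\Lambda=\ln B$. For a vector $z$ and a set $A$, let $z(A)=\sum_{i\in A}z_i$.

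### B. Problem Formulation

Let $X_i(b)$ and $P_i(b)$ be the expected total pulls and total payment of arm $i$. Expectations are over rewards and the mechanism's coins.

***Definition 1*** [*Truthfulness*]: For all reward distributions and all other bids, $b_i=c_i$ maximizes $P_i(b)-c_iX_i(b)$.

***Definition 2*** [*Individual Rationality*]: Every pull of arm $i$ is paid at least $b_i$.

***Definition 3*** [*Computational Efficiency*]: The mechanism uses polynomially many elementary real operations in $N$ and $B$.

A budget-feasible mechanism satisfying Definitions 1 and 2 is *admissible*. It makes at most $\kappa B$ pulls.

Put $\rho_i=r_i/c_i$, and let $\Phi^*$ consist of the $K$ arms with the largest ratios. Let $\rho$ be the $(K+1)$-th largest ratio and $\rho+\Delta$ the $K$-th largest. The normalized gap is $\gamma=\Delta/\kappa\in[0,1]$, which is $c_{\min}\triangle_{\min}$ in [1].

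***Definition 4*** [*Regret*]: Under truthful bids,
$$R(B)=\rho B-\sum_i r_iX_i(c).\tag{1}$$

The known-reward auction pays winner $i$ its critical price $r_i/\rho$, so it earns $\rho$ per unit of money. In the notation of [1], $\rho B=BR^*/C^\star$, where $R^*=r(\Phi^*)$ and $C^\star=R^*/\rho$ is defined in [1, Eq. (28)].

Theorem 1 of [1] instead names the benchmark $BR^*/C^*$, where $C^*=c(\Phi^*)$. However, the last step of [1, Eq. (38)] drops the linear term $BR^*(1/C^*-1/C^\star)$. Restoring that term turns the calculation into a bound on (1). The change of benchmark is unavoidable.

***Proposition 1:*** Every admissible mechanism falls short of $BR^*/C^*$ by at least $(1-1/\kappa)B/(2K)$ on one of two fixed instances. AUCB also has a linear shortfall on a fixed instance, and it violates Definition 1.

*Proof:* Give arms $1,\dots,K$ reward $1$ and the others reward $0$. All costs are $1$, except that $c_1=1/\kappa$ in the second instance. Let $R_1,R_2\ge0$ be the shortfalls.

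The first instance allows at most $B/K$ rounds, so $X_1\ge B/K-R_1$ there. By truthfulness, arm 1 has payoff at least $(1-1/\kappa)(B/K-R_1)$ in the second instance. There, every $K$-set has reward-to-cost ratio at most $R^*/C^*$, and $R^*/C^*\ge1$. Hence $R_2$ is at least this payoff, and $R_1+R_2\ge(1-1/\kappa)B/K$.

For AUCB, take $K=2$, three arms with constant reward $1$, and bids $(1/4,z,1)$ with $z\in\{1/2,3/4\}$. After $\beta_i$ pulls, arm $i$ has index $(1+\sqrt{3\ln t/\beta_i})/b_i$. Arm 3 is selected only when its index exceeds $1/z$. Thus $\beta_3\le1+3\ln t/(1/z-1)^2$, and its index is at least $1/z-o(1)$. The other indices tend to $4$ and $1/z$, so arms 1 and 2 are each paid $z+o(1)$ per pull.

With costs $(1/4,1/2,1)$, AUCB therefore collects $(2+o(1))B$, while $BR^*/C^*=8B/3$. Arm 2 earns $o(B)$ by bidding truthfully and $(1/6+o(1))B$ by bidding $3/4$. ■

## IV. Algorithm Design

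### A. Basic Idea

We first define an ideal auction on a complete table of increasingly accurate reward estimates. Its allocation never reads later entries of eliminated arms, but its truthful payments do. DSE reveals the table to a random depth and estimates these payments without bias. The number of final rounds absorbs the estimation error, which keeps the budget constraint intact.

The following informal calculation, which ignores $N$ and logarithms, explains the parameters. At precision $\epsilon_0$, the procedure costs $1/\epsilon_0$, plus $\epsilon_0B$ if $\gamma<\epsilon_0$. To recover the first cost, with probability $\eta$ we use precision $\epsilon_1$ and require the winners to lead by a margin of that order. This gains $\eta\epsilon_1B$ if $\gamma\ge\epsilon_1$ and loses at most $\eta B$ otherwise.

A regret bound of $\gamma^{-\alpha}$ requires $1/\epsilon_0\ge B^{1/(\alpha+1)}$ and $\eta B\le\epsilon_1^{-\alpha}$. Since $\epsilon_1\ge B^{-1/2}$, the gain is at most $B^{(\alpha-1)/2}$. It can cover the cost exactly when $\alpha^2\ge3$.

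### B. Detailed Algorithm

Fix $\alpha\in[\sqrt3,\infty]$ and set
$$\omega=\omega(\alpha)=\max\Big\{\frac{\alpha}{\alpha^2-1},\frac{\alpha}{2\alpha-1}\Big\},\qquad\omega(\infty)=\tfrac12 .$$
Let $\nu=200\kappa^3$, $w_0=1/(1000\kappa\nu^2)$ and $w_\ell=2^{-\ell}w_0$. A large constant $C_0=C_0(\kappa)$ is chosen in Section V.

**Batches.** Random rounding replaces a number by an adjacent integer while preserving its mean. A *batch of size $m$* on a set $A$ with $|A|\ge K$ lasts $m|A|/K$ rounds, randomly rounded. It goes through $A$ cyclically from a uniformly random start, taking $K$ arms per round. Each member is pulled between $m-1$ and $m+1$ times, and $m$ times in expectation.

**Calibration.** Let $\Gamma=\lceil30\Lambda\rceil$. Run batches of size 2 on all arms at price 1, recording one reward per arm per batch, until $K+1$ arms each have recorded total at least $\Gamma$. If this takes $s$ batches, put
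$$\mu=\Gamma/s\le1,\qquad n=\frac{\mu B}{C_0N\Lambda}.$$
The mechanism terminates rather than exceed $\Gamma B/(C_0N\Lambda)$ batches, so it continues only if $n\ge1$. Define
$$\epsilon_0=n^{-\omega(1-1/\alpha)},\qquad\epsilon_1=n^{-\omega/\alpha},\qquad\eta=n^{\omega-1}.\tag{2}$$
Because $\alpha\ge\sqrt3$, both precisions lie in $[n^{-1/2},1]$.

**Branches.** With probability $1-\eta$, take the *plain* branch, with $\epsilon=\epsilon_0$ and $\theta=0$. Otherwise take the *margin* branch, with $\epsilon=\epsilon_1$ and $\theta=2w_L$. In both branches,
$$L=\lceil\log_2(1/\epsilon)\rceil,\qquad m_\ell=1+\Big\lceil\frac{3000\kappa\Lambda}{\mu w_\ell^2}\Big\rceil,\qquad M=\sum_{\ell=0}^Lm_\ell .$$

**The table.** For $0\le\ell\le L$, let $Y_{i,\ell}$ be the average of $m_\ell-1$ fresh rewards of arm $i$. Put $I=[\mu/(8\kappa),12\kappa\mu]$. Let $Z_{i,0}$ be the projection of $Y_{i,0}$ onto $I$. For $\ell\ge1$, let $Z_{i,\ell}$ be the projection of $Y_{i,\ell}$ onto
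$$I\cap[e^{-w_\ell}Z_{i,\ell-1},\,e^{w_\ell}Z_{i,\ell-1}].$$
Write $Z_i=Z_{i,L}$. This table is *regular*, meaning that its entries lie in $I$ and
$$|\ln Z_{i,\ell}-\ln Z_{i,\ell'}|\le w_\ell-w_{\ell'}\qquad(\ell\le\ell').\tag{3}$$

**The ideal auction.** Fix a regular table and bids $b$. The *score* of arm $i$ at level $\ell$ is $Z_{i,\ell}/b_i$. One arm *beats* another at level $\ell$ if its score is more than $e^{2w_\ell}$ times as large.

Let $A_0$ contain all arms. For $1\le\ell\le L$, let $A_\ell$ contain the arms beaten by fewer than $K$ arms at level $\ell-1$. Let $\Phi$ be the $K$ arms with the highest final scores, with ties broken by index. Define
$$t_i=\sum_{\ell=1}^Lm_\ell\mathbf 1\{i\in A_\ell\},\qquad\lambda=e^\theta\max_{j\notin\Phi}Z_j/b_j .$$
The auction *clears* if $Z_i/b_i\ge\lambda$ for every $i\in\Phi$. The plain branch always clears.

Let $G$ be the number of price-1 pulls in Steps 1, 3 and 5 of Algorithm 1 below. Let $\bar G$ be its expectation given Steps 1–2, which is known and independent of the bids. Put
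$$B_1=B-\bar G-K,\qquad H=20\nu N\sum_{\ell=1}^Lm_\ell w_\ell,\qquad B'=B_1-H.$$
If the auction does not clear, set $T=0$. Otherwise set
$$T=\frac{\lambda B'-\sum_jZ_jt_j}{Z(\Phi)}.\tag{4}$$
The ideal allocation, the rents and the unspent money are
$$x_i=t_i+T\mathbf 1\{i\in\Phi\},\qquad u_i=\int_{b_i}^1x_i(z,b_{-i})\,dz,\qquad u_0=B_1-\sum_{i=1}^N(b_ix_i+u_i).$$
When the auction clears, (4) says that $\sum_iZ_ix_i=\lambda B'$.

**Debiasing.** At the submitted bids, let $\ell_j$ be the last level with $j\in A_{\ell_j}$. Define truncated tables by
$$Z^{[k]}_{j,\ell}=Z_{j,\min\{\ell,\max\{k,\ell_j\}\}} .$$
For $0\le i\le N$, let $u_i^{[k]}$ be $u_i$ computed on $Z^{[k]}$. This table stays fixed as $z$ varies in the integral.

Put $g_0=15\nu B$, and $g_i=2B/N+(10\nu B/K)\mathbf 1\{i\in\Phi\}$ for $i\ge1$. Define
$$v_i^k=(u_i^{[k]}-3g_iw_k)_+\quad(k<L),\qquad v_i^L=u_i .$$
Draw $J$ with $\Pr(J=k)=2^{-k}$ for $1\le k\le L$ and $\Pr(J=0)=2^{-L}$. Set $\hat u_i=v_i^0$ if $J=0$, and otherwise
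$$\hat u_i=v_i^0+2^J(v_i^J-v_i^{J-1}).\tag{5}$$

**Algorithm 1: Debiased Successive Elimination (DSE)**

1. Calibrate, and terminate if calibration is cut off.
2. Draw the branch.
3. Draw $J$. For $\ell=0,\dots,J$, run a batch of size $m_\ell$ on all arms at price 1, and record $Y_{i,\ell}$.
4. For $\ell=1,\dots,L$, run a batch of size $m_\ell$ on $A_\ell$, paying each arm its bid. Record $Y_{i,\ell}$ if $\ell>J$.
5. Run a batch of size 2 on all arms at price 1. Add $\hat u_i$ to arm $i$'s first payment in this batch.
6. Let $S$ be the total spent so far. If the auction clears, select $\Phi$ for $\hat T=(B-K-S-\hat u_0)/b(\Phi)$ rounds, randomly rounded, paying bids. Then stop.

## V. Performance Analysis

We write $C$ for constants that depend only on $\kappa$. Until $C_0$ is fixed in the proof of Theorem 1, they do not depend on $C_0$.

### A. Upper Bound on Regret

Condition on Steps 1–2, with $n\ge1$. We may draw all rewards defining the array $Y$ in advance and use independent rewards for all other pulls. The complete table is then independent of the bids, of $J$, and of the scheduling coins. Its rows are independent.

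We have $m_\ell\le C\Lambda4^\ell/\mu$, $2^L<2/\epsilon$ and $\Pr(J\ge\ell)\le2^{1-\ell}$. Calibration costs at most $3N\Gamma/\mu$. Therefore
$$G+NM\le\frac{CN\Lambda}{\mu\epsilon^2},\qquad B-B'\le\frac{CN\Lambda}{\mu\epsilon}.\tag{6}$$
Both right sides are at most $CB/C_0$, since $\epsilon^{-2}\le n$. We take $C_0\ge93$ large enough that
$$G+NM\le\frac{B}{4\kappa\nu},\qquad B'\ge\frac{3B}4.\tag{7}$$
On a regular table, $Z_i/\lambda\in[1/\nu,\nu]$. Whenever the auction clears, (4) and (7) thus give
$$\frac B{2\nu K}\le T\le\frac{\nu B}K.\tag{8}$$

Lemmas 1–4 hold for every regular table, whether or not its estimates are accurate.

***Lemma 1:*** We have $A_0\supseteq\dots\supseteq A_L\supseteq\Phi$. At the submitted bids, every $Z^{[k]}$ gives the same active sets, winners and clearing decision as $Z$. Algorithm 1 reads only observed entries.

*Proof:* By (3), an arm that beats another continues to do so at all later levels. This gives the inclusions.

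An arm outside $A_\ell$ is still beaten by $K$ arms at level $\ell$. Hence the $K$ highest scores at that level belong to members of $A_\ell$, and the entries of these members determine $A_{\ell+1}$. An arm outside $A_L$ trails the $K$-th final score by a factor exceeding $e^{2w_L}\ge e^\theta$. It affects neither $\Phi$ nor the clearing decision.

Induction on $\ell$ now proves the second claim. Finally, Steps 3–4 observe row $j$ through level $\max\{J,\ell_j\}$, which determines $Z^{[k]}$ for all $k\le J$. ■

***Lemma 2:*** Both $t_i$ and $y_i=T\mathbf 1\{i\in\Phi\}$ are nonincreasing in $b_i$. Moreover, $u_0\ge0$.

*Proof:* Let $\lambda_{i,\ell}$ be the $K$-th highest level-$\ell$ score among arms other than $i$. Then $i\in A_\ell$ exactly when
$$b_i\le\pi_{i,\ell}:=e^{2w_{\ell-1}}Z_{i,\ell-1}/\lambda_{i,\ell-1}.\tag{9}$$
So $t_i$ is nonincreasing.

Suppose $y_i>0$ at some bid, and put $p_i=Z_i/\lambda$. While $i$ remains a winner, neither $\Phi$ nor $\lambda$ depends on its bid. Consequently $y_i$ is positive below $p_i$ and zero above $p_i$. Where it is positive, $t_i$ is constant. Raising $b_i$ can only increase $t_j$ for $j\ne i$, so it can only decrease (4). Thus $y_i$ is nonincreasing.

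Since $\lambda_{i,L}\ge e^{-\theta}\lambda$, (3) gives
$$\pi_{i,\ell}\le e^{10w_\ell}Z_i/\lambda\le Z_i/\lambda+20\nu w_\ell .$$
Using monotonicity,
$$b_ix_i+u_i\le\sum_{\ell\ge1:\,i\in A_\ell}m_\ell\pi_{i,\ell}+\frac{Z_iy_i}\lambda\le\frac{Z_ix_i}\lambda+\frac HN .$$
The sum $\sum_iZ_ix_i/\lambda$ equals $B'$ if the auction clears, and is at most $\nu NM\le B'$ otherwise. The total ideal payment is therefore at most $B'+H=B_1$. ■

***Lemma 3:*** For $0\le k<L$ and $0\le i\le N$, we have $|u_i^{[k]}-u_i|\le g_iw_k$.

*Proof:* Use primes for quantities on the regular table $Z'=Z^{[k]}$. The two tables agree through level $k$ and on the rows in $\Phi$. All entries agree within a factor $e^{w_k}$.

Let $i\ge1$. The thresholds (9) agree within a factor $e^{2w_k}$. As $z\le1$, the two integrals of $t_i$ differ by at most $2w_kM\le2w_kB/N$. If $y_i(b)=0$, both integrals of $y_i$ vanish by Lemmas 1 and 2.

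Now suppose $y_i(b)>0$. At any bid vector where both auctions clear with winner set $\Phi$ and the same $t_j$, (4) gives
$$|T-T'|\le\frac{2w_k(\lambda B'+\sum_jZ_jt_j)}{Z(\Phi)}\le\frac{4\nu w_kB}K.\tag{10}$$
The thresholds $p_i$ and $p_i'$ agree within a factor $e^{w_k}$. Split the bids $z\in[b_i,1]$ into three ranges.

- If $z>e^{w_k}p_i$, then $y_i=y_i'=0$.
- If $z<e^{-5w_k}p_i$, then on either table the final score of $i$ exceeds that of every loser by a factor greater than $e^{4w_k}$. By (3), $i$ beats every loser at all levels $\ell\ge k$, both at bid $z$ and at bid $b_i$. Winners are always active, so $A_\ell(z,b_{-i})=A_\ell(b)$ for $\ell>k$. By Lemma 1, these sets agree across the tables. The sets with $\ell\le k$ agree because the entries do. Hence (10) applies.
- The remaining bids have measure at most $6w_k$, and both integrands lie in $[0,\nu B/K]$.

The two integrals of $y_i$ thus differ by at most $10\nu w_kB/K$. This proves the claim for $i\ge1$.

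At the submitted bids, either (10) applies or $T=T'=0$. Since $\sum_{i\ge1}g_i\le11\nu B$, we get $|u_0-u_0'|\le(11+4)\nu Bw_k$. ■

***Lemma 4:*** DSE never exceeds the budget, and $\hat u_i\ge0$ for all $i$. Given the table, $\mathbb E\hat u_i=u_i$, and the expected number of pulls of arm $i$ in Steps 4 and 6 is $x_i$.

*Proof:* For $k<L$, Lemma 3 gives
$$u_i-4g_iw_k\le u_i^{[k]}-3g_iw_k\le u_i-4g_iw_{k+1}.$$
Since $u_i\ge0$, it follows that $0\le v_i^0\le\dots\le v_i^L=u_i$ and $u_i-v_i^k\le4g_iw_k$. The expectation of (5) telescopes to $u_i$. Also,
$$0\le\hat u_i\le u_i+8w_0g_i,\qquad\sum_{i=0}^N8w_0g_i\le208\nu w_0B<\frac B{4\kappa\nu}.\tag{11}$$

Let $\hat t_i$ count the pulls of arm $i$ in Step 4. Then $\mathbb E\hat t_i=t_i$ and $|\hat t_i-t_i|\le L\le M$. If the auction clears, the definitions give
$$b(\Phi)(\hat T-T)=\bar G-G+\sum_{i=1}^Nb_i(t_i-\hat t_i)+\sum_{i=0}^N(u_i-\hat u_i).$$
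The right side has mean zero, so $\mathbb E\hat T=T$. By (7) and (11), it exceeds $-B/(2\kappa\nu)$. By (8), $b(\Phi)T\ge B/(2\kappa\nu)$. Hence $\hat T>0$. Rounding adds at most $K$ to the payment, so the total is at most $B-\hat u_0\le B$.

If the auction does not clear, then $u_i\le M$ for $i\ge1$. The total payment is at most $G+3NM+B/(4\kappa\nu)\le B$. Finally, a calibration that is cut off spends at most $93B/C_0\le B$. ■

We use the multiplicative Chernoff bounds. Let $V$ be a sum of independent $[0,1]$ variables, and let $0<x\le1$.

- If $\mathbb EV\le v$, then $\Pr(V\ge(1+x)v)\le e^{-vx^2/3}$.
- If $\mathbb EV\ge v$, then $\Pr(V\le(1-x)v)\le e^{-vx^2/2}$.

Call the calibration *accurate* if $\mu/2\le\rho\le3\kappa\mu$.

***Lemma 5:*** Given an accurate calibration with $n\ge1$, the conditional regret of the plain branch is at most
$$CN\Lambda/\epsilon+\epsilon\rho B\,\mathbf 1\{\gamma<\epsilon\}.$$
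The conditional regret of the margin branch is at most
$$CN\Lambda/\epsilon-\tfrac14w_0\epsilon\rho B+2\rho B\,\mathbf 1\{\gamma<\epsilon\}.$$

*Proof:* By Lemma 4, the expected reward is at least $\mathbb E\sum_ir_ix_i$. By (6), $\rho(B-B')\le CN\Lambda/\epsilon$.

Let a tilde denote projection onto $I$. Let $\mathcal E$ be the event that $|\ln\tilde Y_{i,\ell}-\ln\tilde r_i|\le w_\ell/3$ for all $i,\ell$. An upward violation requires $r_i\le\tilde r_i$ and $Y_{i,\ell}>(1+w_\ell/3)\tilde r_i$. A downward violation requires $r_i\ge\tilde r_i$ and $Y_{i,\ell}<(1-w_\ell/6)\tilde r_i$. Each has probability at most
$$\exp\big(-(m_\ell-1)\tilde r_iw_\ell^2/72\big)\le B^{-5}.$$
Thus $\Pr(\mathcal E^c)\le B^{-3}$. On $\mathcal E$, induction gives $Z_{i,\ell}=\tilde Y_{i,\ell}$, because $(w_{\ell-1}+w_\ell)/3=w_\ell$.

Number the arms in decreasing order of $\rho_i$. If projection raises an arm's mean, its ratio is at most $\rho/4$ before and after. If projection lowers the mean, the ratio is at least $4\rho$ before and after. Hence the $(K+1)$-th projected ratio is $\rho$, and the first $K$ are at least $\min\{\rho+\Delta,4\rho\}\ge e^\gamma\rho$.

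On $\mathcal E$, an arm with a raised mean is beaten by $K$ arms at level 0, so its $x_i$ is zero. Therefore, whenever the auction clears on $\mathcal E$,
$$\sum_ir_ix_i\ge\sum_i\tilde r_ix_i\ge e^{-w_L/3}\lambda B'\ge e^{\theta-w_L}\rho B'.\tag{12}$$
We have $w_0\epsilon/2<w_L\le w_0\epsilon$. If $\gamma\ge\epsilon$, then $\gamma>3w_L$, so on $\mathcal E$ the auction clears with $\Phi=\Phi^*$.

For the margin branch with $\gamma\ge\epsilon$, (12) is at least $(1+w_L)\rho B'$, which gives the claim. For $\gamma<\epsilon$, the trivial bound $\rho B$ suffices. For the plain branch with $\gamma<\epsilon$, (12) is at least $(1-\epsilon)\rho B'$.

It remains to treat the plain branch with $\gamma\ge\epsilon$, where the first-order estimation error must cancel. Put $\beta=\tilde r(\Phi^*)/Z(\Phi^*)$. All winners have the same $x_i$, so on $\mathcal E$,
$$\sum_i\tilde r_ix_i=\beta\lambda B'+\sum_{j\notin\Phi^*}t_j(\tilde r_j-\beta Z_j).$$
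The last sum is at least $-12\kappa\mu w_LNM\ge-CN\Lambda/\epsilon$. Also $\beta\lambda\ge\xi:=\beta Z_{K+1}/c_{K+1}$ on $\mathcal E$, and $0\le\xi\le C$ always.

The mean $r_{K+1}$ lies a factor of at least 4 inside both ends of $I$. On $\mathcal E$, we thus have $Z_{K+1}=Y_{K+1,L}$. Similarly, $r_i\ge\mu/(2\kappa)$ for $i\le K$, so $Z_i\le Y_{i,L}$ on $\mathcal E$. Together with $Z_i\le\max I$, this gives
$$\mathbb EZ_{K+1}\ge r_{K+1}-B^{-3},\qquad\mathbb EZ_i\le(1+\nu B^{-3})\tilde r_i\quad(i\le K).$$
By independence of the rows and Jensen's inequality,
$$\mathbb E\xi\ge\frac{\tilde r(\Phi^*)}{\mathbb EZ(\Phi^*)}\cdot\frac{\mathbb EZ_{K+1}}{c_{K+1}}\ge\rho-CB^{-3}.$$
Restricting to $\mathcal E$ loses at most another $CB^{-3}$. The expected reward is therefore at least $\rho B'-CN\Lambda/\epsilon$. ■

***Theorem 1:*** There is $C=C(\kappa)$ such that, for all $1\le K<N$, $B\ge2N$ and $\alpha\in[\sqrt3,\infty]$, DSE satisfies the following.

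1. On every instance, $R(B)\le C(N\ln B)^{1-\omega}B^{\omega}$.
2. If $\alpha<\infty$ and $\gamma>0$, then $R(B)\le CN\gamma^{-\alpha}\ln B$.
3. If in addition $\rho B\ge CN\gamma^{-\max\{\alpha+1,\,2\alpha-1\}}\ln B$, then $R(B)<0$.

In particular, for $\alpha=\sqrt3$ and $\rho,\gamma>0$,
$$\sup_BR(B)=O\Big(N\gamma^{-\sqrt3}\ln\Big(2+\frac N{\rho\gamma}\Big)\Big).$$

*Proof:* If $\rho=0$, then $R(B)\le0$. Otherwise let $r_\circ>0$ be the $(K+1)$-th largest mean, so that $r_\circ\le\rho\le\kappa r_\circ$. For the analysis, define $\mu$ and $n$ by continuing calibration past its cutoff.

An arm with mean at most $r_\circ$ reaches total $\Gamma$ within $\lfloor\Gamma/(2r_\circ)\rfloor$ batches with probability at most $e^{-\Gamma/6}$. An arm with mean at least $r_\circ$ fails to do so within $\lceil2\Gamma/r_\circ\rceil$ batches with probability at most $e^{-\Gamma/4}$. Thus, except with probability $B^{-4}$, we have $r_\circ/3\le\mu\le2r_\circ$ and calibration is accurate.

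Inaccurate calibrations contribute at most $\kappa B^{-3}$ to the regret. An accurate calibration with $n<1$ has regret at most $\rho B<3\kappa C_0N\Lambda$.

Now condition on an accurate calibration with $n\ge1$. Then $\rho B/(N\Lambda n)\in[C_0/2,3\kappa C_0]$. By (2),
$$\eta\epsilon_1n=1/\epsilon_0,\qquad\eta/\epsilon_1\le1/\epsilon_0,\qquad\eta n=n^\omega .$$
Average Lemma 5 over the two branches, and choose $C_0$ so that also $w_0C_0/8\ge2C+1$. The conditional regret, divided by $N\Lambda$, is then at most
$$-\frac1{\epsilon_0}+6\kappa C_0\Big(\epsilon_0n\,\mathbf 1\{\gamma<\epsilon_0\}+n^\omega\,\mathbf 1\{\gamma<\epsilon_1\}\Big).\tag{13}$$

Since $\omega(2-1/\alpha)\ge1$, we have $\epsilon_0n\le n^\omega$. With $n\le B/(N\Lambda)$, this proves part 1 for $B\ge N\Lambda$. For smaller $B$, use $R(B)\le\kappa B$.

For finite $\alpha$, we have $\epsilon_0\le n^{-1/(\alpha+1)}$, so $\epsilon_0n\le\epsilon_0^{-\alpha}$. Also $n^\omega=\epsilon_1^{-\alpha}$. Each indicator term in (13) is therefore at most $\gamma^{-\alpha}$, which proves part 2.

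Finally, $\epsilon_1\le n^{-1/(2\alpha-1)}$. Under the hypothesis of part 3, every accurate calibration has $n\ge1$ and $\epsilon_0,\epsilon_1\le\gamma$. Then
$$R(B)\le-(1-B^{-4})N\Lambda+\kappa B^{-3}<0,$$
because that hypothesis forces $B\ge C/\kappa$. The last assertion follows from parts 2 and 3 and $B/\ln B\ge\sqrt B$. ■

### B. Truthfulness

***Theorem 2:*** DSE satisfies Definition 1.

*Proof:* Condition on Steps 1–2 and on the table, none of which depends on the bids. Apart from rents, the expected payoff from price-1 pulls is also independent of the bids. By Lemma 4, the remaining expected payoff is
$$\Pi(b_i)=(b_i-c_i)x_i(b_i)+\int_{b_i}^1x_i(z)\,dz .$$
By Lemma 2, $\Pi(c_i)-\Pi(b_i)=\int_{c_i}^{b_i}\big(x_i(z)-x_i(b_i)\big)\,dz\ge0$. ■

### C. Individual Rationality

***Theorem 3:*** DSE satisfies Definition 2 and the budget constraint on every run.

*Proof:* Each pull is paid either $b_i$ or $1\ge b_i$, possibly plus a rent. By Lemma 4, rents are nonnegative and total payments are at most $B$. ■

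### D. Computational Efficiency

***Theorem 4:*** DSE is computationally efficient.

*Proof:* It makes at most $\kappa B$ pulls and evaluates rents on at most three tables, each with $O(N\ln B)$ entries. On a fixed table, $x_i(\cdot,b_{-i})$ is a step function. It can jump only at $p_i$ or where a beating relation involving $i$ changes. Each integral is therefore a sum of $O(N\ln B)$ terms, each computable in polynomial time. ■

### E. Lower Bound on Regret

Fix $K=1$, $N\ge3$, $\kappa>1$ and an admissible mechanism. Choose $d\in(0,1/8]$ with $(1/2-d)\kappa\ge1/2+3d$, and put $a=1/2+2d$.

Arms 1, 2 and 3 have Bernoulli rewards with means $1/2$, $r$ and $1/2$, where $|r-1/2|\le d$. All other arms have reward 0 and cost 1. By varying its cost, each arm $i\le3$ can have any ratio in $[r_i,a+d]$. The *hard instances* are those with $c_3=1$ and $\rho_1,\rho_2\in[a,a+d]$.

For $i\le3$, put $U_i=\rho_iP_i-r_iX_i\ge0$. Fix the means and the other bids, and describe arm $i$'s bid by its ratio. Truthfulness says that $U_i(\rho_i)=\max_z\{\rho_iP_i(z)-r_iX_i(z)\}$. Hence $U_i$ is convex, $P_i$ is nondecreasing, and
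$$U_i(z')-U_i(z)=\int_z^{z'}P_i .\tag{14}$$
With $P_0=B-P_1-P_2-P_3\ge0$, the regret is
$$R=\rho P_0+\sum_{i=1}^3\big[(\rho-\rho_i)P_i+U_i\big].\tag{15}$$

***Lemma 6:*** Suppose $1\le Q\le dB/(320\Lambda)$ and $R\le Q$ on every instance with $\Delta\ge Q/B$. Then, for some $r$, the regret on the hard instances with $(\rho_1,\rho_2)$ uniform on $[a,a+d]^2$ has mean at least $dB/(3200\kappa Q\Lambda)$.

*Proof:* *Step 1: the reward is close to the benchmark on both sides.* Set $c_2=c_3=1$ and $\rho_1=y\in[\rho,a+d]$, where $\rho=\max\{r,1/2\}$. Put $\zeta=Q/B$.

Let $y\ge\rho+2\zeta$ and $j\in\{2,3\}$. If arm $j$'s ratio is raised to $y-\zeta$, the gap becomes $\zeta$, and (15) gives $U_j\le Q+\zeta B=2Q$ there. By (14) and monotonicity, its original payment satisfies
$$P_j\le\frac{2Q}{y-\zeta-\rho}\le\frac{4Q}{y-\rho}.$$

Define $F(y)=\int_\rho^y(B-P_1(z))\,dz$. Equations (14) and (15) imply $R\ge\rho P_0-F(y)$. Thus $P_0\le2(Q+F(y))$ for $y\ge\rho+2\zeta$. Almost everywhere on that range,
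$$F'=P_0+P_2+P_3\le2Q+2F+\frac{8Q}{y-\rho}.$$
We have $F(\rho+2\zeta)\le2Q$, $\zeta\ge1/B$ and $y-\rho\le3/8$. Gronwall's inequality gives $F\le e(4Q+8Q\Lambda)\le40Q\Lambda$. Consequently,
$$|R|\le40Q\Lambda\qquad\text{for }y\in[a,a+d].\tag{16}$$

*Step 2: arm 2 must be sampled even at the highest bid.* Fix such a $y$ and keep all bids fixed. Let $f(r)$ be the expected total reward, and put $h=320Q\Lambda/B\le d$. The benchmark is $B\max\{r,1/2\}$, so (16) gives
$$f(\tfrac12+h)-2f(\tfrac12)+f(\tfrac12-h)\ge Bh-160Q\Lambda=Bh/2 .$$
The number of pulls is bounded, so $f$ is a polynomial. Draw $r$ from the triangular density $(h-|r-1/2|)_+/h^2$. The last display then says that $\mathbb E_rf''(r)\ge B/(2h)$.

Given the mechanism's coins and the other arms' rewards, a run is a finite decision tree in arm 2's rewards. A leaf with $s$ successes and $s'$ failures has probability $q=r^s(1-r)^{s'}$. We have $q''=q(\sigma^2-\iota)$, where
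$$\sigma=(\ln q)',\qquad\iota=s/r^2+s'/(1-r)^2 .$$
Summing over leaves and using Wald's identity gives $\mathbb E\sigma^2=\mathbb E\iota=X_2/(r(1-r))\le5X_2$. The total reward lies in $[0,\kappa B]$, so $f''(r)\le5\kappa BX_2$.

Arm 2 bids 1, so $\mathbb E_rP_2\ge\mathbb E_rX_2\ge1/(10\kappa h)$. Since $a-r\ge d$, (14) yields $\mathbb E_rU_2(y,a)\ge d/(10\kappa h)$, where the arguments are $(\rho_1,\rho_2)$. Average over $y$ uniform on $[a,a+d]$, and fix an $r$ for which
$$\mathbb E_yU_2(y,a)\ge d/(10\kappa h).\tag{17}$$

*Step 3: this rent cannot be recovered on average.* Draw $\rho_1,\rho_2$ independently and uniformly from $[a,a+d]$. Let $\varphi(z)=2z-a-d$, which exceeds $1/2$ on this interval. Integrating (14) gives, for $i=1,2$,
$$\mathbb E[r_iX_i]=\mathbb E[\varphi(\rho_i)P_i]-\mathbb E\big[U_i|_{\rho_i=a}\big].$$
Also $r_3X_3\le P_3/2$. The mean reward is therefore at most
$$B\,\mathbb E\max\{\varphi(\rho_1),\varphi(\rho_2)\}-\mathbb E_yU_2(y,a).$$
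The first term equals $B(a+d/3)=B\,\mathbb E\min\{\rho_1,\rho_2\}$, which is the mean benchmark. Now apply (17). ■

***Theorem 5:*** Fix $K=1$, $N\ge3$ and $\kappa>1$. Consider admissible mechanisms, one for each $B$, and let $R_{\max}$ be their worst-case regret. Then $R_{\max}=\Omega(\sqrt{B/\ln B})$.

Suppose moreover that, for a fixed $\alpha$ and some $A=B^{o(1)}$, they satisfy $R(B)\le A\gamma^{-\alpha}$ on all instances with $\gamma>0$. Then
$$\alpha\ge\sqrt3\qquad\text{and}\qquad R_{\max}\ge B^{\omega(\alpha)-o(1)} .$$

*Proof:* Take $Q=\max\{1,R_{\max}\}$. Either $Q>dB/(320\Lambda)$, or Lemma 6 gives $Q^2=\Omega(B/\Lambda)$. This proves the first claim.

For the rest, we may assume $\alpha>1$, since a bound with $\alpha\le1$ implies one with $\alpha=3/2$. After adjusting $A$, we may also assume $A\ge1$ and $R\le A\Delta^{-\alpha}$. Let $R_\circ$ be the larger of 1 and the supremum of the regret over the hard instances.

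In Lemma 6, the gap $\Delta=|\rho_1-\rho_2|$ has density at most $2/d$. The mean regret there is at most
$$\frac2d\int_0^\infty\min\{R_\circ,As^{-\alpha}\}\,ds=\frac{2\alpha}{d(\alpha-1)}A^{1/\alpha}R_\circ^{1-1/\alpha}.$$
Every $Q$ allowed in that lemma therefore satisfies
$$Q\,R_\circ^{1-1/\alpha}\ge B^{1-o(1)}.$$
The choice $Q=\max\{1,R_{\max}\}$ gives $R_{\max}\ge B^{\alpha/(2\alpha-1)-o(1)}$. This also holds trivially if that $Q$ is too large for the lemma.

The choice $Q=AB^{\alpha/(\alpha+1)}$ is allowed for large $B$, since $A(Q/B)^{-\alpha}\le Q$. It gives
$$R_\circ\ge B^{\alpha/(\alpha^2-1)-o(1)}.\tag{18}$$
Together these prove the bound on $R_{\max}$.

We finish by bounding $R_\circ$ from above. Put $\tau=B^{-1/2}$. A hard instance with $\Delta\ge\tau$ has regret at most $AB^{\alpha/2}$.

If $\Delta<\tau$, raise $r_1$ by $2\tau$, keep the bids, and mark the new instance with primes. Arm 1 is now best, and $\tau\le\Delta'\le(2\kappa+1)\tau$. Let $V$ be the realized total reward, and let $D=(\rho_1'B-V)_+\le\kappa B$. Then $R\le\mathbb ED$, and
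$$\mathbb E'D=R'+\Delta'B+\mathbb E'(V-\rho_1'B)_+ .$$
On every run, the primed means of all pulls sum to at most $\rho_1'B$. The reward $V$ differs from this sum by a martingale with at most $\kappa B$ increments, each of variance at most 1. The last term is thus at most $\sqrt{\kappa B}$, and $\mathbb E'D\le CAB^{\alpha/2}$.

Let $\mathcal L$ be the likelihood ratio of the original instance to the primed one on the first $\lfloor\kappa B\rfloor$ rewards of arm 1. Under the primed law, its factors are independent, have mean 1, and equal $1+O(\tau)$. For each fixed $p>1$, therefore,
$$\mathbb E'\mathcal L^p\le(1+O_p(\tau^2))^{\kappa B}=O_p(1).$$
Hölder's inequality gives
$$R\le\mathbb E'[\mathcal LD]\le(\mathbb E'\mathcal L^p)^{1/p}(\kappa B)^{1/p}(\mathbb E'D)^{1-1/p}=O_p\big(AB^{\alpha/2+1/p}\big).$$
This bound is uniform over the hard instances. Comparing it with (18) and letting $p\to\infty$ yields $\alpha/(\alpha^2-1)\le\alpha/2$, that is, $\alpha\ge\sqrt3$. ■

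## VI. Conclusion

Against the critical-price benchmark, the ACMAB problem admits regret $O(N\gamma^{-\sqrt3}\ln B)$ with truthfulness over the whole horizon and a hard budget. The exponent $\sqrt3$ and the trade-off $\omega(\alpha)$ cannot be improved in general.

The lower bounds are proved for $K=1$ and fixed $N$. We leave open whether a fixed $K\ge2$ allows better exponents, and what the optimal joint dependence on $N$ is. DSE is truthful in expectation only. It pays each rent as a lump sum that may exceed $c_{\max}$, and it may leave money unspent. Its constants are large, and we make no empirical claim.
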